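# A Short Proof of the 5-Approximation for Busy Time Scheduling of Moldable Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs with release times and due dates are to be scheduled, offline and without preemption, on an unlimited supply of identical machines of bounded capacity. Each job is *moldable*: it comes with a list of configurations, each specifying a processing time and a demand for capacity. The objective is the total time for which the machines are busy. Khandekar, Schieber, Shachnai and Tamir gave a 5-approximation algorithm for this problem, using a charging scheme and two dynamic programs.

We give a short, self-contained proof of their theorem. Machines are filled by one rule that applies to all demands, and under which any two machines busy at the same moment carry more than half a machine's capacity between them. Start times and configurations come from one recurrence over pairs of intervals. With different prices on the configurations, the same algorithm has approximation ratio $19/4$.

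## 1 Introduction

Busy time scheduling models systems in which a machine is paid for whenever it is on, however little of it is used. This paper simplifies the proof of the main approximation result for the general form of the problem.

The input is a set $\mathcal J$ of $n$ jobs and a machine capacity $g$. Job $J$ has a *window* $W(J)=[r(J),d(J))$ and an explicit list of *configurations* $(p_i(J),R_i(J))$, $1\le i\le q$. Here $0<p_i(J)\le d(J)-r(J)$ is a processing time and $0<R_i(J)\le g$ is a demand. All numbers are rational.

A *placement* selects for each job a configuration, written $(p(J),R(J))$, and an interval $I(J)=[s(J),s(J)+p(J))\subseteq W(J)$ during which the job *runs*. A *schedule* is a placement together with an assignment of jobs to machines, such that the jobs running on one machine at one time have total demand at most $g$. Any number of machines may be used. A machine is *busy* while it runs some job, and the *cost* of a schedule is the sum of the busy times of its machines. The minimum cost is denoted by $\mathrm{OPT}$.

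The case $q=1$ is known as *real-time scheduling*. If, in addition, every job fills its window, the jobs are called *interval jobs*.

### 1.1 Applications

Busy time measures the energy used by a cluster, the rent paid for cloud servers, and the switching hardware needed on an optical line [2, 5, 8]. Configurations describe jobs that can trade resources for speed.

### 1.2 Related Work

Flammini et al. [5] analyzed First Fit for interval jobs with unit demands. Khandekar et al. [8] obtained the ratio 5 for moldable jobs with arbitrary windows and demands. Their algorithm first computes a placement and then assigns machines. The placement comes from a dynamic program for $q=1$ and unbounded capacity, extended to a second program that also chooses configurations. The assignment separates wide from narrow jobs and packs the narrow ones by First Fit. It is analyzed by charging each job to longer jobs on the preceding machine.

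Later work improved the assignment phase. For unit demands, Chang, Khuller and Mukherjee [3] obtained the ratio 3 for real-time scheduling, and Chen [4] gave an approximation scheme for interval jobs and fixed $g$. For interval jobs with arbitrary demands, Ren and Tang [10] obtained the ratio 4.

The work closest to our assignment phase is the Covering Algorithm of Buchbinder et al. [2], which also has ratio 4 for interval jobs. It gives a private machine to each job of demand above $g/4$. From the other jobs it repeatedly extracts a set that fits on one machine and has load at least $g/4$ wherever a job is left over. This is the simplest earlier route that we know to Theorem 1.1 below.

For the placement phase, Liu, Khuller and Tang [9] reported in 2026 that the dynamic program of [8] remains the only known exact method, even for $q=1$. Dynamic programs over intervals are also used for the related problem of partitioning an interval graph into cliques [6].

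### 1.3 Our Results

For a placement $P$, let $\mathtt{span}(P)$ be the length of $\bigcup_J I(J)$, and let $w(P)=\sum_J p(J)R(J)$ be its *work*. We keep the two phases of [8] and prove one statement for each.

**Theorem 1.1** *Any placement $P$ can be completed in polynomial time to a schedule of cost at most $\mathtt{span}(P)+4w(P)/g$.*

Suppose that each configuration has a rational *price* $\pi_i(J)\ge 0$. Let $\pi(P)$ be the total price of the configurations selected by $P$.

**Theorem 1.2** *For any nonnegative prices, a placement minimizing $\mathtt{span}(P)+\pi(P)$ can be found in polynomial time.*

The main theorem of [8] follows at once.

**Theorem 1.3 (Khandekar et al. [8])** *Busy time scheduling of moldable jobs has a polynomial-time 5-approximation algorithm.*

The proof is simpler in both phases.

- **Assignment.** The proofs in [2, 8] divide the jobs into two classes by demand. Ours uses no classes and no charging, and it never compares job lengths. The analysis is one inequality about two machines at one instant (Lemma 2.2).
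- **Placement.** In [8] a subproblem consists of a time range and a cap on processing times. A step guesses a job, its configuration and its start time, and accounts for the part of the job that falls inside the range. We choose whole busy intervals instead, pay for each in full, and let every job take its cheapest configuration that fits in one of them. This removes the cap and the cases for partial overlaps. The recurrence is the same for every $q$, so moldable jobs need no second program.

Several ingredients are borrowed. The span and work bounds, the objective $\mathtt{span}+4w/g$, the shifting argument of Lemma 3.1 and the idea of splitting at a longest object come from [8]. Lemma 2.1 is a form of the lemma on intersecting intervals in [2]. We prove everything that we use.

The pairwise inequality also gives a better constant. We are not aware of an earlier ratio below 5 for arbitrary windows and demands.

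**Theorem 1.4** *Busy time scheduling of moldable jobs has a polynomial-time $19/4$-approximation algorithm.*

We do not revisit the separate results of [8] on proper, laminar and clique instances.

**Organization:** Sections 2 and 3 treat the two phases, and Section 4 combines them to prove the main theorem. Section 5 contains the improvement, which the main theorem does not need.

### 1.4 Preliminaries

Intervals are closed on the left and open on the right. We write $\mathtt{len}(B)$ for the length of an interval $B$, with $\mathtt{len}(\emptyset)=0$.

Given a placement, the *load* $D_S(t)$ of a set $S$ of jobs is the total demand of the jobs in $S$ that run at time $t$. We identify a machine with its set of jobs. Note that $w(P)=\int D_{\mathcal J}(t)\,dt$.

**Observation 1.5** *A schedule with placement $P$ costs at least $\mathtt{span}(P)$ and at least $w(P)/g$.*

Indeed, if some job runs at time $t$, then the number of busy machines is at least $1$ and at least $D_{\mathcal J}(t)/g$.

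## 2 Assigning Machines: Theorem 1.1

Fix a placement $P$.

**Definition 2.1** *A set $S$ of jobs is* overloaded *if $D_S(t)>g$ for some $t$. A job $J\in S$ is* crowded *in $S$ if $D_S(t)>g/2$ for all $t\in I(J)$.*

```
Algorithm Shed. While some job is unassigned:
  (i)   Let S be the set of all unassigned jobs.
  (ii)  While S is overloaded, remove from S a job of largest demand
        among those that are currently crowded in S.
  (iii) Assign S to a new machine.
```

Step (ii) always finds a job to remove.

**Lemma 2.1** *Every overloaded set $S$ contains a crowded job.*

**Proof:** Let $D_S(t)>g$, and let $[x,y)$ be the maximal interval containing $t$ on which $D_S>g/2$. Consider the jobs of $S$ that run at $t$. Those that start before $x$ all run just before $x$, so their total demand is at most $g/2$. Those that end after $y$ all run at $y$, so the same bound holds for them. Hence some job running at $t$ is of neither kind. It lies inside $[x,y)$ and is crowded. ∎

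A single job is never overloaded, so each round assigns at least one job. There are thus at most $n$ rounds of at most $n$ removals each. Loads change only at endpoints of jobs, so Shed produces a schedule in polynomial time.

**Lemma 2.2** *Suppose that Shed assigns $J$ to a machine filled after machine $M$. Then $D_M(t)+R(J)>g/2$ for every $t\in I(J)$.*

**Proof:** Job $J$ was removed in the round that filled $M$. Among the jobs running at $t$, let $J'$ be the last one removed in that round. Just before its removal $J'$ was crowded, and the load at $t$ was $D_M(t)+R(J')$. This sum therefore exceeds $g/2$. Loads only decrease during a round, so $J'$ was also crowded when $J$ was selected for removal. Hence $R(J)\ge R(J')$. ∎

**Proof of Theorem 1.1:** By Lemma 2.2, any two machines busy at time $t$ have total load above $g/2$ at $t$. So all busy machines but at most one have load above $g/4$, and their number is at most $1+4D_{\mathcal J}(t)/g$. Integrate over the times at which some job runs. ∎

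## 3 Choosing a Placement: Theorem 1.2

We view a placement as the purchase of some intervals, called *blocks*, inside which the jobs must run. Blocks may overlap.

**Definition 3.1** *For a finite set $\mathcal B$ of blocks and a job $J$, let*

$$c_J(\mathcal B)=\min\{\pi_i(J)\;:\;p_i(J)\le \mathtt{len}(B\cap W(J))\text{ for some }B\in\mathcal B\},$$

*where $\min\emptyset=\infty$. Let*

$$\Phi(\mathcal B)=\sum_{B\in\mathcal B}\mathtt{len}(B)+\sum_{J\in\mathcal J}c_J(\mathcal B).$$

If $\Phi(\mathcal B)$ is finite, run each job in a configuration attaining $c_J(\mathcal B)$, inside the corresponding interval $B\cap W(J)$. This gives a placement $P$ with

$$\mathtt{span}(P)+\pi(P)\le\Phi(\mathcal B).\tag{1}$$

For the converse, few blocks need to be considered. A *candidate* is an interval $[a,b)$ with

$$a=d(J)-p_i(J),\qquad b=\max\{a,r(J')\}+p_{i'}(J')$$

for some jobs $J,J'$ and configurations $i,i'$. There are at most $(nq)^2$ candidates.

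**Lemma 3.1** *For every placement $P$ there is a set $\mathcal B$ of candidates with $\Phi(\mathcal B)\le\mathtt{span}(P)+\pi(P)$.*

**Proof:** Consider a connected component $[x,y)$ of $\bigcup_J I(J)$ and the jobs that run in it. Let $a$ be the minimum of $d(J)-p(J)$ over these jobs, so that $a\ge x$. Move each of them to start at $\max\{a,r(J)\}$, which keeps it inside its window. If $b$ is the last of the new completion times, then $[a,b)$ is a candidate containing all these jobs. Each job starts no further from $a$ than it previously did from $x$, because

$$\max\{0,r(J)-a\}\le\max\{0,r(J)-x\}\le s(J)-x.$$

Hence $b-a\le y-x$. Let $\mathcal B$ contain one such candidate for each component. ∎

It remains to minimize $\Phi$ over sets of candidates. Write $[a,b)\prec[a',b')$ if $a<a'$ and $b<b'$. This is a strict partial order, and two intervals are incomparable exactly when they are *nested*, that is, when one contains the other.

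For $A\prec C$, let $\mathtt{jobs}(A,C)=\{J: A\prec W(J)\prec C\}$. For $A\prec B\prec C$, comparing windows with $B$ partitions this set into three parts:

$$\mathtt{jobs}(A,C)=\mathtt{jobs}(A,B)\ \sqcup\ \mathtt{jobs}(B,C)\ \sqcup\ \mathtt{nested}(A,B,C).\tag{2}$$

The last part consists of the jobs of $\mathtt{jobs}(A,C)$ whose windows are nested with $B$.

Fix a dummy interval $A_0$ entirely to the left of all windows and candidates, and a dummy interval $C_0$ entirely to their right. Then $\mathtt{jobs}(A_0,C_0)=\mathcal J$. For candidates or dummies $A\prec C$, define $F(A,C)$ as the smallest of the following values:

- **Stop:** $\displaystyle\sum_{J\in\mathtt{jobs}(A,C)}c_J(\{A,C\})$.
- **Split at a candidate $B$ with $A\prec B\prec C$:**

$$F(A,B)+F(B,C)+\mathtt{len}(B)+\sum_{J\in\mathtt{nested}(A,B,C)}c_J(\{A,B,C\}).$$

The recurrence has the familiar shape of matrix-chain multiplication [1]. It is evaluated in increasing order of the number of candidates between $A$ and $C$.

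**Lemma 3.2** *$F(A_0,C_0)$ is the minimum of $\Phi$ over all sets of candidates. The blocks at which an optimal solution of the recurrence splits form a minimizing set.*

**Proof:** By definition, $F(A_0,C_0)$ is the least total obtainable by unfolding the recurrence from $(A_0,C_0)$, choosing at each pair either to stop or to split. An unfolding pays for each block at which it splits and, by (2), contains exactly one term for each job. Let $\mathcal B$ be the set of these blocks. The dummies meet no window, so the term for $J$ is at least $c_J(\mathcal B)$. The total is therefore at least $\Phi(\mathcal B)$.

Conversely, let $\mathcal B$ be any set of candidates. Deleting a block contained in another does not increase $\Phi$, so assume that $\mathcal B$ is totally ordered by $\prec$. Unfold as follows: at $(A,C)$, split at a longest $B\in\mathcal B$ with $A\prec B\prec C$, and stop if there is none. No block is paid for twice.

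Suppose that the term for $J$ arises at $(A,C)$, and write $W=W(J)$, so that $A\prec W\prec C$. Every block $X\in\mathcal B\setminus\{A,C\}$ falls under one of three cases.

- If $X\prec A$, then $X\cap W\subseteq A\cap W$.
- If $C\prec X$, then $X\cap W\subseteq C\cap W$.
- If $A\prec X\prec C$, then the unfolding splits here, at a block $B$ that is at least as long as $X$ and is nested with $W$. Thus $\mathtt{len}(X\cap W)\le\min\{\mathtt{len}(B),\mathtt{len}(W)\}=\mathtt{len}(B\cap W)$.

So no block of $\mathcal B$ offers $J$ more room than the best block in its term, and the term is at most $c_J(\mathcal B)$. The total is at most $\Phi(\mathcal B)$. ∎

**Proof of Theorem 1.2:** The recurrence involves $O((nq)^6)$ triples of intervals, so Lemma 3.2 yields in polynomial time a set of candidates minimizing $\Phi$. By Lemma 3.1 and (1), the placement obtained from this set is optimal. ∎

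## 4 Scheduling Moldable Jobs: Theorem 1.3

**Proof of Theorem 1.3:** Set $\pi_i(J)=4p_i(J)R_i(J)/g$, compute a placement $P$ by Theorem 1.2, and apply Shed. Let $P^*$ be the placement of an optimal schedule. By Theorem 1.1, the choice of $P$, and Observation 1.5, the cost is at most

$$\mathtt{span}(P)+\frac{4w(P)}{g}\;\le\;\mathtt{span}(P^*)+\frac{4w(P^*)}{g}\;\le\;5\cdot\mathrm{OPT}.\qquad∎$$

Taking $q=1$ gives the 5-approximations of [8] for real-time scheduling and for interval jobs. Theorem 1.2 with zero prices gives their result that the case $g=\infty$ is solvable in polynomial time.

## 5 A Better Ratio: Theorem 1.4

Lemma 2.2 says that, at each instant, the machines satisfy the basic inequality of a First Fit packing into bins of size $g/2$. We can therefore use a weight function, as in the classical analysis of First Fit [7]. Define the *weight* of a demand $R$ by

$$\varphi(R)=\begin{cases}3R/g & \text{if } R\le g/4,\\ 1 & \text{if } R>g/4.\end{cases}$$

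The weight of a placed job $J$ is $\varphi(R(J))$.

**Lemma 5.1** *Jobs of total demand at most $g$ have total weight at most $15/4$.*

**Proof:** If $k$ of the demands exceed $g/4$, then $k\le3$. The total weight is at most $k+3(1-k/4)=3+k/4$. ∎

**Lemma 5.2** *If $m$ machines of a schedule produced by Shed are busy at time $t$, then the jobs running at $t$ have total weight at least $m-1$.*

**Proof:** Consider only the jobs running at $t$. Call a busy machine *light* if its jobs have total weight below $1$. A light machine has no demand above $g/4$. Its weight is therefore $3/g$ times its load, and its load is below $g/3$. If at most one machine is light, we are done.

Otherwise, apply Lemma 2.2 to the first light machine. Every job on a later machine has demand above $g/2-g/3=g/6$. So each later light machine runs a single job and has load at most $g/4$. By Lemma 2.2, at most one busy machine has such a load. Thus exactly two machines are light. Their total load exceeds $g/2$, so their total weight exceeds $3/2$. The other $m-2$ busy machines have weight at least $1$ each. ∎

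**Proof of Theorem 1.4:** Run the algorithm of Section 4 with the prices $\pi_i(J)=p_i(J)\,\varphi(R_i(J))$. The price of a placement is now the integral over time of the total weight of the running jobs.

By Lemma 5.2, the schedule computed from $P$ costs at most $\mathtt{span}(P)+\pi(P)$. Applying Lemma 5.1 to each busy machine of an optimal schedule, at each time, gives $\pi(P^*)\le\frac{15}{4}\mathrm{OPT}$. The cost is therefore at most

$$\mathtt{span}(P)+\pi(P)\;\le\;\mathtt{span}(P^*)+\pi(P^*)\;\le\;\frac{19}{4}\cdot\mathrm{OPT}.\qquad∎$$
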